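\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ii}{\mathrm i}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title[A Short Proof of the Critical Besov Rates]
{A Short Proof of the Sharp Approximation Rates for Shallow
$\text{ReLU}^k$ Networks on Critical Besov Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
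\keywords{Critical Besov spaces, shallow neural networks, ridge functions,
randomized quadrature, uncertainty principle}
\subjclass[2020]{41A25, 41A30, 41A46, 46E35}

\begin{document}

\begin{abstract}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $d\ge3$,
$0\le m\le k$, $0<p<1$, and $0<q\le1$. Y.~Wang recently proved that shallow
$\operatorname{ReLU}^k$ networks with $n$ neurons and a fixed $\ell^1$
coefficient budget approximate the unit ball of $B_{p,q}^{k+d/p}(\Omega)$ in
$H^m(\Omega)$ with optimal exponent
\[
 \min\left\{\frac{k-m+d/2}{d-1},\ \frac{k-m+d/2+1/p-1/2}{d}\right\}.
\]
We give a short proof of the full theorem. For the upper bound, we expand the
target into averages of ridge B-splines and replace each average by a randomly
shifted Riemann sum. Both lower bounds come from one elementary uncertainty
principle for ridge functions, applied in $\R^d$ and, after homogenization, in
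$\R^{d+1}$. Beyond the transition between the two branches, the proof also
removes the logarithmic factors from both estimates, and the lower estimate
no longer needs a coefficient budget.
\end{abstract}

\maketitle

\section{Introduction and main result}\label{sec:introduction}

When a shallow network serves as the trial function of a numerical method, the
first question is how accurately it can represent the solution with a given
number of neurons and with coefficients of controlled size. For solutions with
localized features, it is natural to ask this on Besov classes with
integrability $p<1$. Li and Wang \cite{LiWang} showed that $k+d/p$ is the least
smoothness for which such a class embeds into the variation space of the
$\operatorname{ReLU}^k$ dictionary. Wang \cite{Wang} then determined the
finite-width rate on this critical line and discovered that it has two
branches. One reflects the $d-1$ parameters in the direction of a neuron, and
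the other reflects the $d$ parameters in its direction and bias together.

The proof in \cite{Wang}, the only one known to us, treats three upper regimes
by three arguments and the two lower bounds by unrelated methods. This paper
gives one construction for all the upper bounds and one inequality for both
lower bounds. Apart from textbook analysis, it uses only the three classical
facts (B1)--(B3) below.

\subsection{Notation and statement of the main result}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and
$R=\sup_{x\in\Omega}|x|$. Fix integers $k\ge1$ and $0\le m\le k$ and exponents
$0<p<1$ and $0<q\le1$. Put
\[
 \sigma_k(t)=t_+^k,\qquad s=k+\frac dp,\qquad \ell=\lfloor s\rfloor+1 .
\]
Constants in $\lesssim$ and $\simeq$ may depend on $d,k,m,p,q,\Omega$ and on
fixed auxiliary functions and exponents. They never depend on the width, the
scale, or the target. We write
$\widehat F(\xi)=\int e^{-\ii x\cdot\xi}F(x)\,dx$, and $d\omega$ is the uniform
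probability measure on $\Sph^{d-1}$.

Choose an even $\varphi_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and let
$\varphi_j(t)=\varphi_0(2^{-j}t)-\varphi_0(2^{1-j}t)$ for $j\ge1$. With
$\widehat K_j(\xi)=\varphi_j(|\xi|)$,
\[
 \|F\|_{B^s_{p,q}(\R^d)}
 =\bigl\|(2^{js}\|K_j*F\|_{L^p})_{j\ge0}\bigr\|_{\ell^q},
\]
and $B^s_{p,q}(\Omega)$ is the space of restrictions with the quotient
quasi-norm. We use the following facts.

\begin{enumerate}[label=(B\arabic*)]
\item Since $s>d/p$, the space $B^s_{p,q}(\R^d)$ embeds into $L^\infty$.
Multiplication by a function in $C_c^\infty$ is bounded on it
\cite[Sections~2.7.1 and 2.8.2]{Triebel}.
\item Let $\Delta_y^\ell$ be the $\ell$th difference with step $y$. Since
$d/p<s<\ell$, every $F\in C_c^\ell(\R^d)$ satisfies
\cite[Section~2.5.12]{Triebel}
\[
 \|F\|_{B^s_{p,q}(\R^d)}\lesssim\|F\|_{L^p}
 +\Bigl(\int_{\R^d}|y|^{-sq-d}\|\Delta_y^\ell F\|_{L^p}^q\,dy\Bigr)^{1/q}.
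\]
\item (Plancherel--P\'olya inequality \cite[Lemma~2.4]{FJ}.) Let $\mathcal Q_j$
be the set of dyadic cubes of side $2^{-j}$. If $F$ is a Schwartz function and
$\widehat F$ is supported in $\{|\xi|\le2^{j+2}\}$, then
\[
 \sum_{Q\in\mathcal Q_j}\sup_Q|F|^p\lesssim2^{jd}\|F\|_{L^p}^p .
\]
\end{enumerate}

Fix any interval $I\supset[-R-1,R+1]$ of admissible biases. This covers the
setting of \cite{Wang}, where the endpoints of the bias range lie beyond
$\pm(R+1)$.

\begin{definition}[Networks and best $n$-term error]
For $n\ge1$ and $0\le M\le\infty$, let $\Sigma_{n,M}$ consist of the functions
\[
 g(x)=\sum_{i=1}^na_i\sigma_k(\omega_i\cdot x-b_i),\qquad
 \omega_i\in\Sph^{d-1},\quad b_i\in I,\quad \sum_{i=1}^n|a_i|\le M .
\]
We call the number of terms the \emph{width} and $\sum_i|a_i|$ the \emph{mass}
of the network. The class with arbitrary real $a_i$ and $b_i$ is denoted by
$\Sigma_n$. Set
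\[
 E_{n,m}(M)=\sup_{\|f\|_{B^s_{p,q}(\Omega)}\le1}\ \inf_{g\in\Sigma_{n,M}}
 \|f-g\|_{H^m(\Omega)} .
\]
\end{definition}

We keep the exponents of \cite{Wang}. With $\tau_m=k-m+d/2$ and
$\beta_m=k-m+1/2$, they are
\begin{equation}\label{eq:exponents}
 A_m=\frac{\tau_m}{d-1}=\frac12+\frac{\beta_m}{d-1},\qquad
 G_{p,m}=\frac{\tau_m+1/p-1/2}{d}=\frac12+\frac{\beta_m+1/p-1}{d},
\end{equation}
and $\Gamma_{p,m}=\min\{A_m,G_{p,m}\}$. The threshold
$p_\ast=(d-1)/(d-1+\beta_m)$ satisfies $G_{p,m}-A_m=(1/p-1/p_\ast)/d$. Finally,
$L_n=1+\log(2+n)$.

\begin{theorem}[Approximation rates in three regimes]\label{thm:main}
Let $d\ge3$. There is $0<M_0<\infty$ such that the following estimates hold
uniformly for $n\ge1$ and $M_0\le M\le\infty$:
\begin{enumerate}[label=(\roman*)]
\item if $0<p<p_\ast$, then $E_{n,m}(M)\simeq n^{-A_m}$;
\item if $p=p_\ast$, then
$n^{-A_m}\lesssim E_{n,m}(M)\lesssim n^{-A_m}L_n^{(A_m+1/2-1/q)_+}$;
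\item if $p_\ast<p<1$, then $E_{n,m}(M)\simeq n^{-G_{p,m}}$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are those of \cite[Theorem~1.2]{Wang}. The third part of that
theorem states that, for every $0<\vartheta<1$,
\begin{equation}\label{eq:wang}
 c_\vartheta n^{-G_{p,m}}L_n^{-\tau_m/\vartheta}\le E_{n,m}(M_0)\lesssim
 n^{-G_{p,m}}L_n^{\frac{1/p-1}{1/p_\ast-1}(A_m+1/2-1/q)_+}.
\end{equation}
Since $L_n\ge1$, this follows from (iii).

\medskip
\paragraph{\bf Comparison with the original proof.}
Several ideas are taken from \cite{Wang}: spending about $2^{j(d-1)}$ directions
on frequency $2^j$, discretizing the bias by independent unbiased formulas,
giving larger coefficients more neurons, and testing the lower bounds on a
single bump and on a row of bumps.

The upper estimate in \cite{Wang} uses wavelets, a Fourier--Peano formula with
polynomial corrections, and two stratified high-order cubature rules. For
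$p>p_\ast$ it interpolates with the variation-space theorem of Siegel and Xu
\cite{SiegelXu}, by way of the embedding in \cite{LiWang}. The angular lower
bound rests on the radial comparison theorem of Konovalov, Leviatan, and
Maiorov \cite{KLM} and a Remez inequality, with a further argument for odd $m$.
The direction--bias lower bound uses Gevrey wave packets and a cell count. None
of these tools is needed here.

\medskip
\paragraph{\bf Comparison with related shallow-network results.}
Reducing network approximation to one variable by cubature on the sphere is the
method of Petrushev \cite{Petrushev}. Our expansion is also related to ridgelet
analysis \cite{Candes} and to the Radon-transform approach of \cite{MSX}. Random
selection of neurons goes back to Maurey's argument; see \cite{Barron,Makovoz}.
The passage from $\ell^r$ coefficients to the rate $n^{1/2-1/r}$ for general
dictionaries is due to DeVore and Temlyakov \cite{DT}, and random shifts are a
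standard way to make a quadrature rule unbiased \cite{CP}.

Polynomial projection on a ball preserves ridge functions
\cite{LoganShepp,Petrushev}. This fact underlies the lower bounds of Maiorov
\cite{Maiorov} for Sobolev classes; see also \cite{GSSV}. Eldan and Shamir
\cite{ES} used the principle that a few ridge functions cannot approximate a
function with a spread-out Fourier transform, working with a special weight on
all of $\R^d$. Proposition~\ref{prop:uncertainty} is a version of this principle
for bounded domains, proved by a Hilbert--Schmidt count in the spirit of
\cite{DS}. Treating the bias as an additional coordinate is a familiar device
for homogeneous activations \cite{Bach}.

\medskip
\paragraph{\bf Contribution and proof structure.}
Two observations account for the simplification. The first is that a randomly
shifted Riemann sum remains unbiased when its expected number of nodes is less
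than one. A single formula therefore resolves the large terms of an expansion
to high order and thins out the small ones. The second is that the
direction--bias obstruction in $\R^d$ is an angular obstruction in $\R^{d+1}$.

Section~\ref{sec:upper-lemmas} expands the target into ridge atoms, and
Section~\ref{sec:upper-proof} samples them. Section~\ref{sec:lower-lemmas}
proves the uncertainty principle, and Section~\ref{sec:lower-proof} applies it
to two explicit targets.

\section{Lemmas for the upper bound}\label{sec:upper-lemmas}

We begin with a bound for the Besov quasi-norm of a smooth function. It will
also normalize the targets in the lower bounds.

\begin{lemma}[Besov scaling]\label{lem:scaling}
Let $\lambda\ge1$ and $F\in C_c^\ell(\R^d)$, and suppose that
$|\partial^\alpha F|\le\lambda^{|\alpha|}$ for $|\alpha|\le\ell$. Then
$\|F\|_{B^s_{p,q}(\R^d)}\lesssim\lambda^s|\supp F|^{1/p}$.
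\end{lemma}

\begin{proof}
The function $\Delta_y^\ell F$ is bounded by $C\min\{1,\lambda|y|\}^\ell$ and
vanishes outside a set of measure at most $(\ell+1)|\supp F|$. Insert this in
(B2) and use $0<s<\ell$.
\end{proof}

In polar coordinates, the Fourier inversion formula for $K_j$ reads
\begin{equation}\label{eq:polar}
 K_j(x)=2^{jd}\int_{\Sph^{d-1}}\kappa_j(2^j\omega\cdot x)\,d\omega,\qquad
 \widehat\kappa_j(t)=c_d|t|^{d-1}\varphi_j(2^jt).
\end{equation}
Each $\widehat\kappa_j$ is bounded and supported in $[-2,2]$. For $j\ge1$ it is
smooth, independent of $j$, and supported in $\{1/2\le|t|\le2\}$. In particular,
$|\kappa_j^{(l)}|\le C2^l$ with $C$ independent of $j$ and $l$. This bound
lets us replace the integral in \eqref{eq:polar} by a finite sum.

\begin{lemma}[Finitely many directions on each scale]\label{lem:directions}
For every $\eps>0$ there are integers $N_j\le C_\eps2^{j(d-1)}$, directions
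$\omega_{j,i}\in\Sph^{d-1}$, and weights $w_{j,i}\ge0$ with
$\sum_{i=1}^{N_j}w_{j,i}=1$, such that the kernels
\[
 K_j^\sharp(x)=2^{jd}\sum_{i=1}^{N_j}w_{j,i}\,\kappa_j(2^j\omega_{j,i}\cdot x)
\]
satisfy $\sum_{j\ge0}\|K_j-K_j^\sharp\|_{C^\ell(B(0,4R))}\le\eps$.
\end{lemma}

\begin{proof}
Let $L\ge16eR$ be an integer and put $N=2^jL$. The polynomials of degree at most
$N+\ell$, restricted to the sphere, form a space of dimension $O(N^{d-1})$. The
functional $\int\cdot\,d\omega$ on this space lies in the convex hull of the
point evaluations. By Carath\'eodory's theorem it is a convex combination of
$O(N^{d-1})$ of them. This defines the directions and the weights.

For $|\alpha|\le\ell$ and $|x|<4R$, the number
$2^{-j(d+|\alpha|)}\partial^\alpha(K_j-K_j^\sharp)(x)$ is the error of this
cubature rule on the function
$\omega\mapsto\omega^\alpha\kappa_j^{(|\alpha|)}(2^j\omega\cdot x)$. The rule
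becomes exact if $\kappa_j^{(|\alpha|)}$ is replaced by its Taylor polynomial
of degree $N-1$ at zero. The Taylor remainder is at most
\[
 C2^{\ell+N}\frac{(2^{j+2}R)^N}{N!}
 \le C2^\ell\Bigl(\frac{8eR}{L}\Bigr)^N\le C2^{\ell-N}.
\]
The sum in the statement is thus at most $C'\sum_j2^{j(d+\ell)-2^jL}$, with $C'$
independent of $L$. This tends to zero as $L\to\infty$.
\end{proof}

Let $S$ be the B-spline obtained as the $(k+1)$-fold convolution of
$(k+1)\mathbf1_{[0,1/(k+1)]}$, so that
\begin{equation}\label{eq:spline}
 S(t)=\frac{(k+1)^{k+1}}{k!}\sum_{l=0}^{k+1}(-1)^l\binom{k+1}{l}
 \sigma_k\Bigl(t-\frac l{k+1}\Bigr).
\end{equation}
It is supported in $[0,1]$, its derivatives of order at most $k$ are bounded,
and $S^{(k+1)}$ is a finite measure. Moreover, $\widehat S(t)\ne0$ for
$|t|<2\pi(k+1)$.

\begin{definition}[Ridge atoms]
Let $j\ge0$ and $\omega\in\Sph^{d-1}$, and let $\rho\in C^\infty(\R)$ be
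supported in an interval of length two. These data define the \emph{ridge atom}
\begin{equation}\label{eq:atom}
 a(x)=2^{-jk}\int_\R\rho(t)\,S(2^j\omega\cdot x-t)\,dt
\end{equation}
of \emph{level} $j$ and \emph{size} $c(a)=\|\rho\|_{C^{k+1}(\R)}$.
\end{definition}

Clearly $\|a\|_{H^m(\Omega)}\lesssim c(a)$. The next proposition contains all the
information about the target that the upper bound requires.

\begin{proposition}[Expansion into ridge atoms]\label{prop:expansion}
Let $\|f\|_{B^s_{p,q}(\Omega)}\le1$. There are finite families $\mathcal A_j$ of
ridge atoms of level $j$ and numbers $\mu_j\ge0$ with
$\|(\mu_j)\|_{\ell^q}\lesssim1$ such that
$f=\sum_{j\ge0}\sum_{a\in\mathcal A_j}a$, with absolute convergence in
$H^m(\Omega)$, and for each fixed $0<u\le1$,
\begin{equation}\label{eq:sizes}
 \Bigl(\sum_{a\in\mathcal A_j}c(a)^u\Bigr)^{1/u}
 \lesssim\mu_j\,2^{j[(d-1)(1/u-1)+(1/u-1/p)_+]} .
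\end{equation}
In particular, $\sum_j\sum_{a\in\mathcal A_j}c(a)\lesssim1$.
\end{proposition}

\begin{proof}
\textbf{Step 1: absorbing the cubature error.}
Fix $\chi\in C_c^\infty(B(0,2R))$ equal to one on $\Omega$. By (B1), $f$ has an
extension $F$ supported in $B(0,2R)$ with
$\|F\|_{B^s_{p,q}(\R^d)}+\|F\|_{L^1}\lesssim1$. For $v\in L^1(B(0,2R))$, extended
by zero, put
\[
 Tv=\chi\sum_{j\ge0}(K_j-K_j^\sharp)*v .
\]
Lemma~\ref{lem:directions} gives $\|Tv\|_{C^\ell}\le C\eps\|v\|_{L^1}$, with $C$
independent of $\eps$. Fix $\eps$ so small that $T$ has norm at most $1/2$ on
$L^1(B(0,2R))$. The equation $v=F+Tv$ then has a solution with
$\|v\|_{L^1}\lesssim1$. Lemma~\ref{lem:scaling}, applied to $Tv$ with
$\lambda=1$, shows that $\|v\|_{B^s_{p,q}(\R^d)}\lesssim1$. Since
$v=\sum_jK_j*v$ in $L^1$,
\begin{equation}\label{eq:exact}
 f=v-Tv=\sum_{j\ge0}K_j^\sharp*v\qquad\text{in }L^1(\Omega).
\end{equation}

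\textbf{Step 2: cutting into atoms.}
Define the real function $\eta_j$ by $\widehat\eta_j=\widehat\kappa_j/\widehat S$,
so that $\kappa_j=S*\eta_j$. Every derivative of $\eta_0$ is bounded, and
$\eta_j=\eta_1$ is a Schwartz function for $j\ge1$. By Fubini's theorem,
\[
 (K_j^\sharp*v)(x)=2^{-jk}\sum_{i=1}^{N_j}w_{j,i}\int_\R g_{j,i}(t)\,
 S(2^j\omega_{j,i}\cdot x-t)\,dt,
\]
where
\begin{equation}\label{eq:profile}
 g_{j,i}(t)=2^{j(k+d)}\int_{\R^d}v(y)\,\eta_j(t-2^j\omega_{j,i}\cdot y)\,dy .
\end{equation}
Choose $\theta\in C_c^\infty(-1,1)$ with $\sum_{\nu\in\Z}\theta(t-\nu)=1$. Let
$\mathcal A_j$ consist of the atoms with direction $\omega_{j,i}$ and
\[
 \rho=w_{j,i}\,\theta(\cdot-\nu)\,g_{j,i},\qquad
 1\le i\le N_j,\quad|\nu|\le2^jR+2 .
\]
The remaining values of $\nu$ give atoms that vanish on $\Omega$. Hence
$K_j^\sharp*v=\sum_{a\in\mathcal A_j}a$ on $\Omega$. The sizes are
$w_{j,i}\gamma_{j,i,\nu}$, where
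$\gamma_{j,i,\nu}=\|\theta(\cdot-\nu)g_{j,i}\|_{C^{k+1}}$.

\textbf{Step 3: sparsity in each direction.}
Put $\mu_0=\|v\|_{L^1}$, and for $j\ge1$ put
\[
 v_j=(K_{j-1}+K_j+K_{j+1})*v,\qquad\mu_j=2^{js}\|v_j\|_{L^p}.
\]
Then $\|(\mu_j)\|_{\ell^q}\lesssim1$. We claim that
\begin{equation}\label{eq:sparse}
 \sum_{|\nu|\le2^jR+2}\gamma_{j,i,\nu}^p\lesssim\mu_j^p
 \qquad\text{for all }j\text{ and }i .
\end{equation}
For $j=0$ there are boundedly many terms, and each is $O(\mu_0^p)$. For $j\ge1$,
the Fourier transform of $g_{j,i}$ is
$2^{j(k+d)}\widehat\eta_1(t)\widehat v(2^jt\omega_{j,i})$. It involves
$\widehat v$ only on $\{2^{j-1}\le|\xi|\le2^{j+1}\}$, where
$\widehat v=\widehat v_j$. We may therefore replace $v$ by the Schwartz function
$v_j$ in \eqref{eq:profile}. If $x_Q$ is the center of $Q$, the decay of
$\eta_1$ and its derivatives gives
\[
 \gamma_{j,i,\nu}\lesssim2^{jk}\sum_{Q\in\mathcal Q_j}
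 \bigl(1+|\nu-2^j\omega_{j,i}\cdot x_Q|\bigr)^{-2/p}\sup_Q|v_j| .
\]
Take $p$th powers, use the subadditivity of $t\mapsto t^p$, and sum over $\nu$.
By (B3),
\[
 \sum_\nu\gamma_{j,i,\nu}^p\lesssim2^{jkp}\sum_{Q\in\mathcal Q_j}\sup_Q|v_j|^p
 \lesssim2^{j(kp+d)}\|v_j\|_{L^p}^p=\mu_j^p ,
\]
which proves \eqref{eq:sparse}.

There are $O(2^j)$ values of $\nu$, so H\"older's inequality and the monotonicity
of sequence norms yield
\[
 \|(\gamma_{j,i,\nu})_\nu\|_{\ell^u}\lesssim\mu_j2^{j(1/u-1/p)_+},\qquad
 \|(w_{j,i})_i\|_{\ell^u}\le N_j^{1/u-1}.
\]
Together these give \eqref{eq:sizes}. Taking $u=1$ and using $q\le1$, we find
that the sum of all sizes is $O(1)$. The atomic series therefore converges
absolutely in $H^m(\Omega)$, and its sum is $f$ by \eqref{eq:exact}.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper-proof}

\subsection{Sampling one atom}

We replace the integral in \eqref{eq:atom} by a randomly shifted Riemann sum
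with $z$ nodes per unit length. The density $z$ may be any positive number.

\begin{lemma}[Randomly shifted Riemann sum]\label{lem:sampling}
Let $a$ be a ridge atom of level $j$ and let $z>0$. There is a random network
$\widetilde a$ with biases in $I$, expected width $O(z)$, and expected mass
$O(c(a))$, such that $\E\widetilde a=a$ in $H^m(\Omega)$ and
\begin{equation}\label{eq:variance}
 \E\|a-\widetilde a\|_{H^m(\Omega)}^2
 \lesssim\bigl(2^{-j\beta_m}c(a)\bigr)^2z^{1-2/u}
 \qquad\text{whenever }1\le\frac1u\le1+\beta_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be uniformly distributed on $[0,1]$, put $t_\nu=(\nu+U)/z$, and define
\[
 \widetilde a(x)=\frac{2^{-jk}}z\sum_{\nu\in\Z}\rho(t_\nu)\,
 S(2^j\omega\cdot x-t_\nu),
\]
omitting the terms that vanish on $\Omega$. By \eqref{eq:spline}, each function
$2^{-jk}S(2^j\omega\cdot x-t_\nu)$ is a network of width $k+2$ and mass $O(1)$.
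If it is nonzero at some $x\in\Omega$, its biases lie within $2^{-j}$ of
$\omega\cdot x$ and hence in $I$. The identity $\E\sum_\nu h(t_\nu)=z\int h$ now
gives the claims about the width, the mass, and the mean.

Fix $|\alpha|\le m$ and put $h_x(t)=\rho(t)S^{(|\alpha|)}(2^j\omega\cdot x-t)$.
For almost every $x\in\Omega$,
\[
 \partial^\alpha(\widetilde a-a)(x)=2^{j(|\alpha|-k)}\omega^\alpha
 \Bigl(\frac1z\sum_\nu h_x(t_\nu)-\int_\R h_x\Bigr).
\]
As a $1$-periodic function of $U$, the sum $z^{-1}\sum_\nu h_x(t_\nu)$ has
Fourier coefficients $\widehat h_x(2\pi lz)$, $l\in\Z$. Both $h_x$ and its
derivative of order $k-m+1=\beta_m+1/2$ are measures of total variation
$O(c(a))$. Thus $|\widehat h_x(t)|\lesssim c(a)(1+|t|)^{-\beta_m-1/2}$, and
Parseval's identity gives
\[
 \E|\partial^\alpha(\widetilde a-a)(x)|^2
 \lesssim2^{2j(m-k)}c(a)^2\sum_{l\ne0}(1+|l|z)^{-2\beta_m-1}.
\]
The last sum is at most a constant times
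$\min\{z^{-1},z^{-2\beta_m-1}\}\le z^{1-2/u}$. Finally, $h_x=0$ unless
$2^j\omega\cdot x$ lies in a fixed interval of length three. Such points
$x\in\Omega$ form a set of measure $O(2^{-j})$. Integration over this set proves
\eqref{eq:variance}.
\end{proof}

\subsection{The three parameter regimes}

It remains to choose a density for each atom. Put
\[
 \Lambda_n=L_n^{(A_m+1/2-1/q)_+}\quad\text{if }p=p_\ast,\qquad
 \Lambda_n=1\quad\text{if }p\ne p_\ast .
\]

\begin{theorem}[Upper bound with a fixed budget]\label{thm:upper}
Let $d\ge3$. There is $M_0<\infty$ such that
$E_{n,m}(M_0)\lesssim\Lambda_nn^{-\Gamma_{p,m}}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Expand a function $f$ of the unit ball by Proposition~\ref{prop:expansion}, and
discard the atoms of size zero. For $a\in\mathcal A_j$ write
$y(a)=2^{-j\beta_m}c(a)$.

\textbf{Step 1: the exponents.}
By \eqref{eq:sizes} and \eqref{eq:exponents},
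\begin{equation}\label{eq:y}
 \sum_{a\in\mathcal A_j}y(a)^u\lesssim\mu_j^u\,2^{ju\,e(u)},
\end{equation}
where
\[
 e(u)=\max\Bigl\{(d-1)\Bigl(\frac1u-\frac12-A_m\Bigr),\
 d\Bigl(\frac1u-\frac12-G_{p,m}\Bigr)\Bigr\}.
\]
Define $r$ by $1/r=\Gamma_{p,m}+1/2$. Since $d\ge3$,
\[
 1<\frac1r\le1+\frac{\beta_m}{d-1}<1+\beta_m ,
\]
so every $u$ close to $r$ is admissible in \eqref{eq:variance}. Let $D=d-1$ if
$p\le p_\ast$ and $D=d$ if $p>p_\ast$. If $p\ne p_\ast$, one entry of the maximum
vanishes at $u=r$ and the other is negative there. Hence
\begin{equation}\label{eq:affine}
 e(u)=D\Bigl(\frac1u-\frac1r\Bigr)
\end{equation}
for all $u$ close to $r$. If $p=p_\ast$, then \eqref{eq:affine} holds for
$u\ge r$. Fix admissible exponents $u_-$ and $u_+$ satisfying
\eqref{eq:affine}, with $u_-<r<u_+$ if $p\ne p_\ast$ and $u_-=r<u_+$ if
$p=p_\ast$.

\textbf{Step 2: the densities.}
Put $u_j=u_-$ if $2^{jD}\le n$ and $u_j=u_+$ otherwise. Set
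\[
 \delta=\Lambda_nn^{-1/r},\qquad
 z(a)=\bigl(y(a)/\delta\bigr)^{u_j}\quad\text{for }a\in\mathcal A_j .
\]
By \eqref{eq:y} and \eqref{eq:affine},
\begin{equation}\label{eq:total}
 \sum_j\sum_{a\in\mathcal A_j}z(a)\lesssim
 n\sum_j\Bigl(\frac{\mu_j}{\Lambda_n}\Bigr)^{u_j}
 \Bigl(\frac{2^{jD}}n\Bigr)^{1-u_j/r}\lesssim n .
\end{equation}
To see the last inequality, note that $\mu_j/\Lambda_n\lesssim1$, so the terms
with $u_j\ne r$ are dominated by geometric series whose largest terms are
$O(1)$. Terms with $u_j=r$ occur only when $p=p_\ast$, and there are $O(L_n)$ of
them. By H\"older's inequality, their sum is at most a constant times
$\Lambda_n^{-r}L_n^{(1-r/q)_+}\|(\mu_j)\|_{\ell^q}^r\lesssim1$.

\textbf{Step 3: the network.}
Apply Lemma~\ref{lem:sampling} independently to all atoms, with the densities
$z(a)$, and let $g=\sum_a\widetilde a$. The expected width of $g$ is $O(n)$ by
\eqref{eq:total}. In particular, the sum is almost surely finite. The expected
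mass is at most $C\sum_ac(a)\lesssim1$. By \eqref{eq:variance} with $u=u_j$,
\[
 \E\|a-\widetilde a\|_{H^m(\Omega)}^2\lesssim y(a)^2z(a)^{1-2/u_j}=\delta^2z(a).
\]
The errors $a-\widetilde a$ are independent and centered. Fatou's lemma, applied
to their partial sums, gives
\[
 \E\|f-g\|_{H^m(\Omega)}^2\lesssim\delta^2\sum_az(a)\lesssim\delta^2n
 =\Lambda_n^2n^{-2\Gamma_{p,m}} .
\]
By Markov's inequality, with probability at least $1/4$ the width, the mass, and
the squared error are all at most four times their expectations. We obtain a
network of width at most $C_1n$, mass at most $M_0$, and error
$O(\Lambda_nn^{-\Gamma_{p,m}})$, where $C_1\ge1$ and $M_0$ do not depend on $f$
or $n$. To get width at most $n$, replace $n$ by $\lfloor n/C_1\rfloor$ if
$n\ge C_1$. If $n<C_1$, use the zero network and
$\|f\|_{H^m(\Omega)}\lesssim\sum_ac(a)\lesssim1$.
\end{proof}

\section{Lemmas for the lower bounds}\label{sec:lower-lemmas}

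In this section $D\ge2$ is an arbitrary dimension. Let $\mathcal R_n(\R^D)$ be
the set of sums $\sum_{i=1}^nh_i(\omega_i\cdot x)$, where
$\omega_i\in\R^D\setminus\{0\}$ and the profiles $h_i\colon\R\to\R$ are
measurable and locally bounded. We need two classical properties of polynomial
approximation, and we include their proofs.

\begin{lemma}[Polynomial projection on a ball]\label{lem:projection}
Let $B=B(0,r_0)\subset\R^D$ with $0<r_0\le1$, and let $N\ge1$ be an integer.
Denote by $\Pi$ the orthogonal projection of $L^2(B)$ onto the polynomials of
degree less than $N$.
\begin{enumerate}[label=(\alph*)]
\item $\Pi$ maps a ridge function $h(\omega\cdot x)$ to a polynomial in
$\omega\cdot x$.
\item Every $F\in C^\infty(\R^D)$ satisfies
$\|F-\Pi F\|_{L^2(B)}^2\le DN^{-2}\|\nabla F\|_{L^2([-1,1]^D)}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\omega=e_1$ and write $x=(x_1,x')$. Consider averaging over
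the slices of $B$ on which $x_1$ is constant. It sends $x_1^l(x')^\alpha$ to zero
if $|\alpha|$ is odd, and to a multiple of $x_1^l(r_0^2-x_1^2)^{|\alpha|/2}$ if
$|\alpha|$ is even. It therefore preserves the polynomials of degree less than
$N$. It also fixes $h(x_1)$ and is a contraction on $L^2(B)$. By uniqueness, the
best polynomial approximation to $h(x_1)$ equals its own average.

(b) Let $F_\alpha$ be the coefficients of $F$ in the orthonormal tensor Legendre
basis of $L^2([-1,1]^D)$. The basis functions are eigenfunctions of
$-\sum_i\partial_i(1-x_i^2)\partial_i$ with eigenvalues
$\sum_i\alpha_i(\alpha_i+1)\ge|\alpha|^2/D$. Hence
\[
 \frac{N^2}D\sum_{|\alpha|\ge N}|F_\alpha|^2
 \le\sum_i\int_{[-1,1]^D}(1-x_i^2)|\partial_iF|^2\,dx .
\]
Since $B\subset[-1,1]^D$, we have
$\|F-\Pi F\|_{L^2(B)}^2\le\sum_{|\alpha|\ge N}|F_\alpha|^2$, and (b) follows.
\end{proof}

Translation does not change the directions of a ridge sum. If $n$ ridge
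functions approximate $F$, then the translates of $F$ are on average close to
one polynomial space of dimension at most $nN$. Plancherel's theorem excludes
this when $\widehat F$ is uniformly small.

\begin{proposition}[Uncertainty principle for ridge sums]\label{prop:uncertainty}
Let $X$ be a compact subset of a bounded open set $Y\subset\R^D$, and let
$C_0\ge1$. There is $c_0=c_0(X,Y,C_0)>0$ with the following property. If
$F\in C_c^\infty(\R^D)$, $\lambda\ge1$, and $n\ge1$ satisfy
\begin{equation}\label{eq:flat}
 \|\nabla F\|_{L^2(\R^D)}\le C_0\lambda\|F\|_{L^2(X)},\qquad
 n\lambda\|\widehat F\|_{L^\infty}^2\le c_0\|F\|_{L^2(X)}^2,
\end{equation}
then $\|F-H\|_{L^2(Y)}\ge\frac12\|F\|_{L^2(X)}$ for every
$H\in\mathcal R_n(\R^D)$.
\end{proposition}

\begin{proof}
Choose $B=B(0,r_0)$ with $r_0\le1$ and $X+2B\subset Y$, and let $\Pi$ be as in
Lemma~\ref{lem:projection}. If $H$ has directions $\omega_1,\dots,\omega_n$, let
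$P$ be the orthogonal projection of $L^2(B)$ onto
\[
 W=\operatorname{span}\{(\omega_i\cdot x)^l:1\le i\le n,\ 0\le l<N\},
 \qquad\dim W\le nN .
\]
For $y\in\R^D$ write $F_y=F(y+\cdot)|_B$ and $H_y=H(y+\cdot)|_B$. By
Lemma~\ref{lem:projection}(a), $\Pi H_y\in W$. The orthogonal projection $\Pi-P$
therefore annihilates $H_y$, so that $\|(\Pi-P)F_y\|\le\|F_y-H_y\|$, with norms
in $L^2(B)$. By Pythagoras' theorem,
\begin{equation}\label{eq:pythagoras}
 \|F_y\|^2\le\|F_y-H_y\|^2+\|PF_y\|^2+\|F_y-\Pi F_y\|^2 .
\end{equation}

Integrate \eqref{eq:pythagoras} over $y\in X+B$. The left side gives at least
$|B|\,\|F\|_{L^2(X)}^2$, and the first term on the right gives at most
$|B|\,\|F-H\|_{L^2(Y)}^2$. For the second term, take an orthonormal basis
$(w_\nu)$ of $W$, extended by zero outside $B$. The map
$y\mapsto\langle F_y,w_\nu\rangle$ is the convolution of $F$ with
$w_\nu(-\cdot)$. Plancherel's theorem gives
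\[
 \int_{\R^D}\|PF_y\|^2\,dy
 =\sum_\nu\int_{\R^D}|\langle F_y,w_\nu\rangle|^2\,dy
 \le nN\|\widehat F\|_{L^\infty}^2 .
\]
Lemma~\ref{lem:projection}(b) bounds the third term. Altogether,
\[
 \|F\|_{L^2(X)}^2\le\|F-H\|_{L^2(Y)}^2
 +\frac{nN}{|B|}\|\widehat F\|_{L^\infty}^2
 +\frac{2^DD}{|B|N^2}\|\nabla F\|_{L^2(\R^D)}^2 .
\]
Take $N=\lceil C_1\lambda\rceil$, with $C_1\ge1$ so large that the first
condition in \eqref{eq:flat} bounds the last term by $\frac14\|F\|_{L^2(X)}^2$.
With $c_0=|B|/(4C_1)$, the second condition bounds the middle term by
$\frac12\|F\|_{L^2(X)}^2$. The conclusion follows.
\end{proof}

\section{Proof of the lower bounds and completion of the main theorem}
\label{sec:lower-proof}

We prove both lower bounds for $d\ge2$ and against the unrestricted class
$\Sigma_n$. This class is invariant under translation, so we may assume that
$X_0=[-r_1,r_1]^d\subset\Omega$ for some $r_1>0$. Fix a nonzero real
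$\psi\in C_c^\infty(-r_1,r_1)$, and note that $\psi^{(m)}\not\equiv0$. We measure
the error through the single derivative $\partial_d^m$. For $g\in\Sigma_n$,
\begin{equation}\label{eq:derivative}
 \partial_d^mg(x)=\sum_{i=1}^na_i'\,(\omega_i\cdot x-b_i)_+^{k-m}
\end{equation}
with real coefficients $a_i'$, where $t_+^0$ is the Heaviside function.

\subsection{The angular lower bound}

The first target is a single bump.

\begin{theorem}[Angular lower bound]\label{thm:angular}
For all $n\ge1$ and $0\le M\le\infty$, we have $E_{n,m}(M)\gtrsim n^{-A_m}$.
\end{theorem}

\begin{proof}
For $\lambda\ge1$ let
\[
 f(x)=\lambda^{-k}\prod_{i=1}^d\psi(\lambda x_i),\qquad
 F=\lambda^{k-m}\partial_d^mf .
\]
The support of $f$ has measure $O(\lambda^{-d})$, so
$\|f\|_{B^s_{p,q}(\Omega)}\lesssim1$ by Lemma~\ref{lem:scaling}. Since
$F(x)=\Phi(\lambda x)$ for a fixed nonzero $\Phi$ supported in $X_0$,
\[
 \|F\|_{L^2(X_0)}^2\simeq\lambda^{-d},\qquad
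 \|\nabla F\|_{L^2}^2\lesssim\lambda^{2-d},\qquad
 \|\widehat F\|_{L^\infty}\lesssim\lambda^{-d}.
\]
Thus \eqref{eq:flat} holds with $X=X_0$, $Y=\Omega$, and
$\lambda=Cn^{1/(d-1)}$, for a sufficiently large fixed $C$. If $g\in\Sigma_n$,
then $\lambda^{k-m}\partial_d^mg\in\mathcal R_n(\R^d)$ by
\eqref{eq:derivative}. Proposition~\ref{prop:uncertainty} yields
\[
 \|f-g\|_{H^m(\Omega)}\ge\tfrac12\lambda^{m-k}\|F\|_{L^2(X_0)}
 \simeq\lambda^{-\tau_m}\simeq n^{-A_m}.
\]
Dividing $f$ by a fixed constant places it in the unit ball.
\end{proof}

\subsection{The direction--bias lower bound}

The second target oscillates along a thin tube. We use the homogeneity of the
activation to pass to $\R^{d+1}$, where the bias becomes part of the direction.

\begin{theorem}[Direction--bias lower bound]\label{thm:bias}
For all $n\ge1$ and $0\le M\le\infty$, we have $E_{n,m}(M)\gtrsim n^{-G_{p,m}}$.
\end{theorem}

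\begin{proof}
\textbf{Step 1: the target.}
For large $\lambda$ let
\[
 f(x)=\lambda^{-k-1/p}\,\psi(x_1)\cos(\lambda x_1)\prod_{i=2}^d\psi(\lambda x_i),
 \qquad\phi=\lambda^{k-m+1/p}\partial_d^mf .
\]
The support of $f$ lies in $X_0$ and has measure $O(\lambda^{1-d})$, so
$\|f\|_{B^s_{p,q}(\Omega)}\lesssim1$ by Lemma~\ref{lem:scaling}. We have
$\phi(x)=\psi(x_1)\cos(\lambda x_1)\Psi(\lambda x')$ for a fixed nonzero
$\Psi\in C_c^\infty(\R^{d-1})$. Hence
\begin{equation}\label{eq:tube}
 \|\phi\|_{L^2}^2\simeq\lambda^{1-d},\qquad
 \|\nabla\phi\|_{L^2}^2\lesssim\lambda^{3-d},\qquad
 |\widehat\phi(\xi)|\lesssim\lambda^{1-d}\sum_\pm|\widehat\psi(\xi_1\pm\lambda)| .
\end{equation}

\textbf{Step 2: homogenization.}
Fix $\zeta\in C_c^\infty(1/2,5)$ with $\zeta(t)=t^{k-m}$ on $[1,4]$. In
$\R^{d+1}$ define $F(x,t)=\zeta(t)\phi(x/t)$ and
\[
 X=\{(x,t):2\le t\le3,\ x/t\in X_0\},\qquad
 Y=\{(x,t):1<t<4,\ x/t\in\Omega\}.
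\]
Given $g\in\Sigma_n$, use the coefficients in \eqref{eq:derivative} to form
\[
 H(x,t)=\lambda^{k-m+1/p}\sum_{i=1}^na_i'\,(\omega_i\cdot x-b_it)_+^{k-m}.
\]
Then $H\in\mathcal R_n(\R^{d+1})$, and on $Y$,
\[
 (F-H)(x,t)=\lambda^{k-m+1/p}\,t^{k-m}\,\bigl(\partial_d^m(f-g)\bigr)(x/t).
\]
It follows that
\begin{equation}\label{eq:lift}
 \|F-H\|_{L^2(Y)}\lesssim\lambda^{k-m+1/p}\|f-g\|_{H^m(\Omega)} .
\end{equation}

\textbf{Step 3: the Fourier transform of the lifted target.}
By \eqref{eq:tube} and the chain rule,
$\|F\|_{L^2(X)}^2\simeq\lambda^{1-d}$ and
$\|\nabla F\|_{L^2}^2\lesssim\lambda^{3-d}$. Moreover,
\[
 |\widehat F(\xi,\eta)|
 =\Bigl|\int\zeta(t)t^de^{-\ii t\eta}\,\widehat\phi(t\xi)\,dt\Bigr|
 \lesssim\lambda^{1-d}\sum_\pm\int_{1/2}^5|\widehat\psi(t\xi_1\pm\lambda)|\,dt .
\]
If $|\xi_1|\ge\lambda/10$, each integral is at most
$\|\widehat\psi\|_{L^1}/|\xi_1|\lesssim\lambda^{-1}$. Otherwise
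$|t\xi_1\pm\lambda|\ge\lambda/2$, and the decay of $\widehat\psi$ gives the same
bound. Thus $\|\widehat F\|_{L^\infty}\lesssim\lambda^{-d}$, and
\[
 n\lambda\|\widehat F\|_{L^\infty}^2\lesssim n\lambda^{-d}\|F\|_{L^2(X)}^2 .
\]
Consequently \eqref{eq:flat} holds with $\lambda=Cn^{1/d}$, for a sufficiently
large fixed $C$. Proposition~\ref{prop:uncertainty} with $D=d+1$, together with
\eqref{eq:lift}, gives
\[
 \|f-g\|_{H^m(\Omega)}\gtrsim\lambda^{-(k-m+1/p)}\lambda^{(1-d)/2}
 =\lambda^{-dG_{p,m}}\simeq n^{-G_{p,m}} .
\]
As before, we divide $f$ by a fixed constant.
\end{proof}

\subsection{Completion of the proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M_0$ from Theorem~\ref{thm:upper}. Since $E_{n,m}(M)$ is nonincreasing in
$M$, Theorems~\ref{thm:upper}, \ref{thm:angular}, and~\ref{thm:bias} give
\[
 n^{-\Gamma_{p,m}}\lesssim E_{n,m}(M)\lesssim\Lambda_nn^{-\Gamma_{p,m}},
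 \qquad n\ge1,\quad M_0\le M\le\infty .
\]
We have $\Gamma_{p,m}=A_m$ for $p\le p_\ast$ and $\Gamma_{p,m}=G_{p,m}$ for
$p>p_\ast$. By the definition of $\Lambda_n$, these are assertions (i)--(iii).
\end{proof}

\section*{Conclusion}

Wang's rates follow from an expansion into ridge atoms, one randomized
quadrature formula, and one uncertainty principle. The argument determines the
exact order of the error for every $p\ne p_\ast$, and so closes the logarithmic
gap in \eqref{eq:wang}. It also shows that unrestricted coefficients and biases
do not improve this order. At $p=p_\ast$ the bounds agree when $q\le p_\ast$. For
$p=p_\ast<q$ we recover the logarithmic factor of \cite{Wang} and, like that
paper, do not decide whether it is necessary.

\end{document}
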